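# Comparing Apples and Oranges in an Unknown Norm: The Price of Forgetting

Claude

*Autonomous unpublished manuscript*

***Abstract*— A person is shown random pairs of objects and says which one is closer to an ideal. Both the ideal, a point of $\mathbb R^d$, and the norm that measures closeness are unknown. We ask how well the ideal can be located by an observer that reads $n$ comparisons once and keeps $m\ge C\log n$ bits. The dimension is fixed, the answers are noiseless, and the norm is within a fixed factor of the Euclidean one. The objects have a known, bounded, compactly supported density that is bounded below on a large enough ball around the ideal. For $d\ge4$ we prove that the minimax error is, up to logarithmic factors,**

$$n^{-1/2}\,\min\{m,\;n^{(d-1)/(d+1)}\}^{-1/(d-1)}.$$

**For every $d\ge2$, again up to logarithmic factors, the best error with unlimited memory is $n^{-(d+3)/(2d+2)}$, and $n^{(d-1)/(d+1)}$ bits are necessary and sufficient to attain it.**

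## I. INTRODUCTION

Suppose that we watch someone work through a long line of apples, two at a time, always pointing to the one that looks more like an orange. We would like to know what this person's perfect apple is. How much of what we see do we need to remember?

Kingston and Egerstedt [1] raised this question while studying how a robot might learn what people mean by "similar." Their answer was encouraging. If similarity is distance to an ideal point in a *known* inner product, then each comparison is a half-space constraint. Their observer projects its estimate onto each violated constraint and then discards the constraint, so it stores only one feature vector.

But the person's notion of similarity is exactly what the experimenter does not know. In this paper we let it be an unknown norm. We find that one feature vector still suffices for convergence, at the rate $n^{-1/2}$. In dimension $d\ge4$, however, every polynomial improvement on that rate costs a polynomial amount of memory, and we determine the exchange rate up to logarithms. In dimensions two and three we determine the best rate and the memory needed to attain it, but our bounds differ for smaller memories. Throughout, the dimension is fixed, the answers are noiseless, the norm has bounded distortion, and running time is not counted. Unlike [1], we assume that the distribution of the presented objects is known, and that it satisfies the bounds in Section II-A.

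The ideal point model goes back to Coombs [2]. For the Euclidean norm and Gaussian objects, Massimino and Davenport [3] obtained error $1/n$ up to logarithms. Unknown Mahalanobis metrics are treated in [4], [5]. These works use finitely many parameters and do not restrict memory. Our unlimited-memory exponent is familiar from the estimation of the volume of a convex body [6], [7]. The idea of beating $n^{-1/2}$ by correcting a preliminary estimate of a boundary also comes from that literature.

There is also a substantial literature on learning with bounded memory, e.g. [8], [9], [10], [11], [12]. In those works the object to be learned is a high-dimensional vector or a function. Here it is a point in a fixed dimension, and the lower bound holds even if that point is known to be one of two candidates. The memory is spent on the norm, which the observer is never asked to report. We borrow from Barnes, Han and Özgür [13] the principle that a short message carries little total Fisher information. The new part of the lower bound is a decomposition by scale, under which the stream is cut into blocks of a different length at each scale.

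## II. PROBLEM FORMULATION

### A. Comparators and Observers

Fix $d\ge2$ and $\Lambda>1$. Write $|\cdot|$ for the Euclidean norm and $B_r$ for its closed ball of radius $r$ about the origin. Let $\mathcal N$ be the set of all norms $N$ on $\mathbb R^d$ with $|z|\le N(z)\le\Lambda|z|$. No smoothness is assumed.

A *comparator* is a pair $H=(\theta,N)\in B_1\times\mathcal N$, where $\theta$ is the ideal. Shown the feature vectors $x,x'$, it responds

$$y_H(x,x')=\operatorname{sign}\big(N(x'-\theta)-N(x-\theta)\big),$$

with $\operatorname{sign}0=1$. The features $x_1,x_1',\dots,x_n,x_n'$ are independent with a known density $p$. We assume that $p$ is bounded, has compact support, and is bounded below by a positive constant on $B_4$. The responses are $y_t=y_H(x_t,x_t')$.

A real number can encode unlimited data, so we count memory in bits. An *$m$-bit observer* has at most $2^m$ states. It starts in a fixed state $S_0$ and moves according to

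$$S_t\sim T_t(\,\cdot\mid S_{t-1},x_t,x_t',y_t),$$

where the $T_t$ are arbitrary measurable transition kernels, which may depend on $n$ and $m$. Its estimate $\hat\theta$ is a possibly randomized function of $S_n$. The best achievable error is

$$\varepsilon(n,m)=\inf_{m\text{-bit observers}}\ \sup_{(\theta,N)}\ \big(\mathbb E|\hat\theta-\theta|^2\big)^{1/2}.$$

Constants $c,C$, and those in $O(\cdot)$, depend only on $d,\Lambda,p$. We write $A\lesssim A'$ if $A\le(\log n)^CA'$ for all $n\ge C$.

### B. The Price of Forgetting

Define

$$\varepsilon_*=n^{-\frac{d+3}{2d+2}},\qquad m_*=n^{\frac{d-1}{d+1}},\qquad M=\min\{m,m_*\},\qquad \gamma=\min\Big\{\frac1{d-1},\frac{d-1}{2d}\Big\}.$$

*Theorem 2.1:* Under the assumptions of Section II-A, there is a constant $C$ such that, for all $m\ge C\log n$,

$$\varepsilon_*\,(m_*/M)^{\gamma}\ \lesssim\ \varepsilon(n,m)\ \lesssim\ \varepsilon_*\,(m_*/M)^{1/(d-1)}=n^{-1/2}M^{-1/(d-1)}.\tag{1}$$

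If $d\ge4$, then $\gamma=1/(d-1)$ and the two bounds agree.

Since $\gamma>0$, the theorem shows in every dimension $d\ge2$ that error $\lesssim\varepsilon_*$ is possible exactly when $m\gtrsim m_*$. We prove the upper bound in Section III and the lower bound in Section IV.

## III. OBSERVERS

### A. Finding the Ideal with the Wrong Norm

Let $D(H,H')=\Pr(y_H\ne y_{H'})$ be the probability that two comparators disagree on a random pair. Suppose that $H=(\theta,N)$ is the truth and $\hat H=(\hat\theta,\hat N)$ is our guess. As in [1], we will move the estimate only when the guess predicts a response incorrectly. The direction of the move is

$$G=\frac{y_H(x,x')-y_{\hat H}(x,x')}{2}\cdot\frac{(x-\hat\theta)\,\mathbf 1\{|x-\hat\theta|\le3\}}{p(x)}.\tag{2}$$

On average this points toward the ideal, however wrong $\hat N$ may be.

*Lemma 3.1:* Let $e=\theta-\hat\theta$.

1) $D(H,\hat H)\le C\big(|e|+\max_{|u|=1}|N(u)-\hat N(u)|\big)$. Also, rounding $x,x'$ with error at most $\eta$ changes $y_H$ with probability at most $C\eta$.
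2) $\mathbb E|G|+\mathbb E|G|^2\le C\,D(H,\hat H)$.
3) $\langle e,\mathbb EG\rangle\ge c_0|e|^2$ for a constant $c_0>0$.

*Proof:* The set $W_s=\{N\le s\}$ has volume $s^d\operatorname{vol}W_1$. Since $p$ is bounded and compactly supported, $N(x'-\theta)$ has a bounded density. Hence the two distances being compared are within $\eta$ of each other with probability $O(\eta)$, which gives 1). Claim 2) holds because $G$ is bounded and vanishes when the comparators agree.

For 3), fix $x'$ and put $s=N(x'-\theta)$ and $z=x-\hat\theta$. The set of $z$ on which $y_{\hat H}=1$ is symmetric about the origin, and the set on which $y_H=1$ is $e+W_s$. Therefore

$$\mathbb E[G\mid x']=\int_{e+W_s}z\,\mathbf 1\{|z|\le3\}\,dz=-\nabla\Psi(e),\qquad \Psi(v)=\frac12\int_{v+W_s}(9-|z|^2)_+\,dz.$$

Anderson's theorem [14] concerns a nonnegative, even, integrable function with convex superlevel sets, and a symmetric convex set $W$. It says that the integral of the function over $\tau e+W$ is nonincreasing in $\tau\ge0$. Thus $\langle e,\mathbb E[G\mid x']\rangle\ge0$ for every $x'$.

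If $1/2\le s\le1$, then $e+W_s\subset B_3$, so $\mathbb E[G\mid x']=e\operatorname{vol}W_s$. Both this volume and the probability that $1/2\le s\le1$ are bounded below. ∎

A wrong norm thus adds variance but does not move the equilibrium. Fix $\hat N$, let $\Pi$ be the projection onto $B_1$, and consider the observer

$$\hat\theta_{t+1}=\Pi\Big(\hat\theta_t+\frac{3}{c_0t}\,G_t\Big),\qquad t\ge3,\qquad\hat\theta_3=0,\tag{3}$$

where $G_t$ is (2), evaluated at $(\hat\theta_t,\hat N)$ on a fresh comparison.

*Theorem 3.1:* Suppose that $D(H,(\theta^0,\hat N))\le\sigma$ for some $\theta^0\in B_1$. Then

$$\mathbb E|\hat\theta_t-\theta|^2\le C\big(\sigma/t+1/t^2\big).$$

This remains true if each $\hat\theta_{t+1}$ is rounded within $B_1$ with error at most $t^{-3}$.

*Proof:*

1. *The updates are small.* Parts 2) and 3) of Lemma 3.1, applied at $(\theta^0,\hat N)$, give $|\theta-\theta^0|\le C\sigma$. Put $e_t=\theta-\hat\theta_t$. Parts 1) and 2) and the triangle inequality for $D$ then give $\mathbb E[|G_t|^2\mid\hat\theta_t]\le C(\sigma+|e_t|)$.

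2. *The error contracts.* Let $v_t=\mathbb E|e_t|^2$. Projection does not increase the distance to $\theta$, so

$$v_{t+1}\le(1-6/t)v_t+Ct^{-2}(\sigma+\mathbb E|e_t|)+Ct^{-3}\le(1-3/t)v_t+C'(\sigma t^{-2}+t^{-3}).$$

Here we used $Ct^{-2}|e_t|\le3|e_t|^2/t+O(t^{-3})$. The claim follows by induction from $v_3\le4$, since $t^{-1}-2t^{-2}\le(t+1)^{-1}$ and $t^{-2}-2t^{-3}\le(t+1)^{-2}$. ∎

If the norm is known, we may take $\sigma=0$, and the error is $O(1/t)$. If we simply pretend that the norm is Euclidean, we may take $\sigma=1$, and the error is $O(t^{-1/2})$. Additional memory will be used to reduce $\sigma$.

### B. Learning the Norm from Mistakes

In the spirit of boosting by filtering [15], the next observer stores only the comparisons that surprise it.

*Lemma 3.2:* Let $n\ge C$, $1/n\le\sigma\le1$, and $Z=\sigma^{-(d-1)/2}+\log n$. Using $O(Z/\sigma)$ comparisons and $O(Z\log n)$ bits, an observer can find $\hat H$ such that $D(H,\hat H)\le\sigma$ with probability at least $1-n^{-2}$.

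*Proof:*

1. *A finite list of comparators suffices.* By Bronshtein's theorem [16], the compact convex subsets of a fixed ball in $\mathbb R^d$ have a Hausdorff $\sigma$-net of log-cardinality $O(\sigma^{-(d-1)/2})$. Each norm in $\mathcal N$ is the support function of its dual ball, which lies in $B_\Lambda$. By Lemma 3.1, there is thus a fixed list $\mathcal H$ of comparators, with $\log|\mathcal H|=O(Z)$, such that every comparator is within $D$-distance $\sigma/4$ of a member.

2. *The disagreement can be halved.* Suppose that $\hat H\in\mathcal H$ satisfies $D(H,\hat H)\le\beta$, where $\sigma<\beta\le1$. For every $H'\in\mathcal H$,

$$D(H,H')=D(\hat H,H')-\mathbb E\big[\mathbf 1\{y_{\hat H}\ne y_H\}\,y_H\,y_{H'}\big].\tag{4}$$

The first term is known because $p$ is known. Read $n_\beta=\lceil CZ/\beta\rceil$ comparisons and store those on which $\hat H$ errs, up to a limit of $2\beta n_\beta$, with the features rounded to accuracy $n^{-2}$. Estimate the expectation in (4) by its sample mean, evaluating $y_{H'}$ at the rounded features.

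The bias is $O(n^{-2})\le\beta/16$. Each summand is bounded by one and has variance at most $\beta$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-3}$ the storage limit is respected and every estimate is accurate to $\beta/8$. The minimizer $H'$ of the estimates then satisfies $D(H,H')\le\sigma/4+\beta/4\le\beta/2$.

3. *Iterate.* Run step 2 for $\beta=1,1/2,\dots$ while $\beta>\sigma$, reusing the memory. There are $O(\log n)$ rounds, and their lengths sum to $O(Z/\sigma)$. ∎

*Proof of the upper bound in (1):* If $m\le\log^3n$, run (3) with the Euclidean norm and precision $n^{-3}$. This uses $O(\log n)$ bits and has error $O(n^{-1/2})$, which suffices.

Otherwise put

$$\sigma=C\max\{(m/\log n)^{-2/(d-1)},\ n^{-2/(d+1)}\}$$

with $C$ large. Lemma 3.2 then uses at most $n/2$ comparisons and $m/2$ bits. Run (3) with the resulting norm on the remaining comparisons. The mean square error is $O(\sigma/n+n^{-2})\lesssim n^{-1}M^{-2/(d-1)}$. ∎

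## IV. THE LIMITS OF OBSERVATION

Let $e_1$ be the first coordinate vector.

*Theorem 4.1:* For a suitable constant $C$, let $n\ge C$, $m\ge\log n$, and $\epsilon=(\log n)^{-C}\varepsilon_*(m_*/M)^\gamma$. There is a random norm in $\mathcal N$ for which every $m$-bit observer that tests $\theta=0$ against $\theta=\epsilon e_1$ has error probabilities summing to at least $1/2$.

An estimate gives such a test, by choosing the nearer candidate. So for some comparator the estimate is off by at least $\epsilon/2$ with probability at least $1/4$. This proves the lower bound in (1).

The idea is that information about $\theta$ comes from near-ties, and closer ties carry more. We will make the norm random at many scales. At each scale, a long block of comparisons is still too short to reveal which ties are closer than that scale. To exploit those ties, the observer must carry them out of the block, and it has room for only about $m$ of them.

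### A. Two Reductions and a Random Norm

We consider ideals $\theta=\tau e_1$ with $0\le\tau\le1/2$. Choose $R$ so that $p$ is supported in $B_{R-2}$.

First, *we may assume that the features are uniform on $\theta+B_R$.* Given such a stream, keep each pair with probability $p(x)p(x')/\|p\|_\infty^2$, and pass the first $n$ kept pairs to the original observer. The kept pairs have the correct law and arrive at a constant rate. Hence $O(n)$ steps and $m+O(\log n)$ bits simulate the original observer, except with probability $o(1)$. The new observer does not use $\theta$, and it ignores pairs outside $B_{R-2}\times B_{R-2}$. We rename its parameters $n$ and $m$, which changes $\varepsilon_*,m_*,M$ only by constant factors.

Second, let $U$ be the interior of $B_{R-1}$ with the segment $[0,e_1/2]$ removed. *We may assume that each function*

$$g_y(x,x')=T_t(s'\mid s,x,x',y)-\mathbf 1\{s'=s\}\tag{5}$$

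*is continuous, with compact support in $U\times U$.* To arrange this, mollify $T_t$ and blend it with the kernel that stays put, using a cutoff function. This approximates $T_t$ arbitrarily well in $L^1$. The features have bounded density, so the law of $S_n$ changes arbitrarily little, uniformly over comparators.

We now construct the norm. Put $L=\log n$ and

$$h_j=2^{-j}M^{-1/(d-1)},\qquad\delta_j=h_j^2/L^3,\qquad w_j=\delta_j/L^4,\qquad 0\le j\le J,$$

where $J$ is the least index with $h_J\le n^{-1/(d+1)}$. Then $h_J>n^{-1/(d+1)}/2$ and $J=O(L)$.

For each $j$, choose a smooth partition of unity on the unit sphere consisting of $O(h_j^{1-d})$ nonnegative even functions $\psi_{ji}$. We require that each be supported in two antipodal caps of radius $h_j$, that its first and second derivatives be $O(h_j^{-1})$ and $O(h_j^{-2})$, and that no point lie in more than $\nu=\nu(d)$ of the closed supports. Normalized bumps on a maximal separated subset of projective space have these properties.

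Let the $\omega_{ji}$ be independent standard Gaussians conditioned to lie in $[-L,L]$, and set

$$f_j=\delta_j\sum_i\omega_{ji}\psi_{ji},\qquad f=\sum_{j=0}^Jf_j,\qquad N(z)=\sqrt\Lambda\,|z|\exp f(z/|z|).$$

We always have $\|f\|_{C^2}=O(1/L)$. For large $n$, the Hessian of $N^2$ is therefore close to $2\Lambda I$ away from the origin. Since $N$ is also even and positively homogeneous, $N\in\mathcal N$.

### B. Sensitivity to the Ideal

Let $\phi(S_n)\in[0,1]$ be the probability that the test chooses $\epsilon e_1$. Let $F(\tau)=\mathbb E\phi(S_n)$ when $\theta=\tau e_1$, averaging also over $f$. We must show that $F$ changes slowly.

For fixed $\tau$, generate the features as

$$x_t=\theta+a_tr_tu_t,\qquad x_t'=\theta+a_tr_t'u_t'.$$

Here $r_tu_t$ and $r_t'u_t'$ are independent uniform points of $B_R$, in polar form, and $a_t$ is an independent uniform sign. Put

$$\rho_t=\max(r_t,r_t')/R,\qquad\Delta_t=\log(r_t'/r_t).$$

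The variables $\log(R/r_t)$ and $\log(R/r_t')$ are independent exponentials of rate $d$. Consequently $a_t,u_t,u_t',\rho_t,\Delta_t$ are independent, $\Pr(\rho_t\le r)=r^{2d}$, and $\Delta_t$ has density at most $d/2$.

The response is the sign of the *margin*

$$\mu_t=\log N(x_t'-\theta)-\log N(x_t-\theta)=\Delta_t+f(u_t')-f(u_t).$$

Write $Y_t=(u_t,u_t',\rho_t,\Delta_t,y_t)$. The observer's input is a function of $(a_t,Y_t)$. Because norms are even, the signs $a_t$ are independent of $(f,Y_1,\dots,Y_n)$.

With the features held fixed, the $\tau$-derivative of the margin is $a_t\kappa_t$, where

$$\kappa_t=\langle e_1,\ \nabla\log N(r_tu_t)-\nabla\log N(r_t'u_t')\rangle.$$

If $|\mu_t|\le1/2$, then $|\Delta_t|\le1$, and so $|\kappa_t|\le C/\rho_t$.

For a bounded function $k$ supported in $[0,1/2]$, define

$$\xi_t(k)=y_t\kappa_t\,k(|\mu_t|),\qquad\Gamma(k)=\mathbb E\Big[\phi(S_n)\sum_{t=1}^na_t\xi_t(k)\Big].$$

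We will use two elementary bounds. If an event $A$ does not involve $\Delta_t$, then integrating over $\Delta_t$ first gives

$$\mathbb E\big[|\xi_t(k)|^\alpha\mathbf 1_A\big]\le C\|k\|_\alpha^\alpha\,\mathbb E[\rho_t^{-\alpha}\mathbf 1_A],\qquad\alpha=1,2.\tag{6}$$

Note that $\mathbb E\rho_t^{-2}<\infty$. If $\zeta_1,\dots,\zeta_n$ are functions of $(f,Y_1,\dots,Y_n)$, then the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\Big[\phi(S_n)\sum_ta_t\zeta_t\Big]\Big|^2\le\sum_t\mathbb E\zeta_t^2.\tag{7}$$

Let $\ell=\lceil L^2\rceil$, and let $P_i$ be the Legendre polynomials on $[0,1]$, with $P_i(1)=1$. Define

$$K(z)=\sum_{i=0}^\ell(2i+1)P_i(0)\big(P_i(z)-P_{\ell+1}(z)\big)\quad(0\le z\le1),$$

and $K(z)=0$ for $z>1$. By orthogonality, $\int_0^1Kq=q(0)$ for every polynomial $q$ of degree at most $\ell$. Since $K(1)=0$, $|P_i|\le1$ and $|P_i'|\le i(i+1)$, both $\|K\|_\infty$ and the Lipschitz constant of $K$ on $[0,\infty)$ are $\lesssim1$. Put $K_w(z)=K(z/w)/w$.

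*Lemma 4.1:* $F(\epsilon)-F(0)=\int_0^\epsilon\lim_{\eta\downarrow0}\Gamma(K_\eta)\,d\tau$.

*Proof:* Fix $f,t,s,s'$. On the supports of the functions (5), the margin $\mu$ is smooth in $(x,x',\tau)$ and has nonzero gradient in $(x,x')$. The functions

$$A_\pm(z)=(\operatorname{vol}B_R)^{-2}\int_{\{\mu=z\}}\frac{g_{\pm1}\,\partial_\tau\mu}{|\nabla\mu|},$$

with integrals taken against surface measure, are therefore continuous in $(z,\tau)$. The probability of moving from $s$ to $s'$ depends on $\tau$ only through the boundary $\{\mu=0\}$, and its derivative is $A_+(0)-A_-(0)$.

By the coarea formula, and because $a_t\xi_t$ has mean zero given $f$,

$$\mathbb E\big[T_t(s'\mid s,x_t,x_t',y_t)\,a_t\xi_t(K_\eta)\mid f\big]=\int_0^\eta K_\eta(z)\big(A_+(z)-A_-(-z)\big)dz.$$

This tends to the same derivative as $\eta\downarrow0$. The product rule for the $n$ transition matrices gives the lemma for fixed $f$. We may average over $f$ by dominated convergence, since (6) also holds given $f$ and $\|K_\eta\|_1=\|K\|_1$. ∎

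For $\eta<w_J$, set $w_{J+1}=\eta$ and decompose

$$K_\eta=K_{w_0}+\sum_{j=0}^Jk_j,\qquad k_j=K_{w_{j+1}}-K_{w_j}.\tag{8}$$

Each $k_j$ is supported in $[0,w_j]$, has $\|k_j\|_1\lesssim1$, and integrates to zero against polynomials of degree at most $\ell$. For $j<J$ we also have

$$\|k_j\|_\infty+\|k_j\|_2^2\lesssim h_j^{-2},\qquad\operatorname{Lip}(k_j)\lesssim h_j^{-4}.\tag{9}$$

Since $\Gamma$ is linear, we can treat each scale separately. All bounds below are uniform in $\tau,\eta,j$ and the observer.

### C. One Scale at a Time

Fix $j$, and abbreviate $h=h_j$, $\delta=\delta_j$, $w=w_j$, $\omega=(\omega_{ji})_i$ and $\xi_t=\xi_t(k_j)$. Cut the stream into consecutive blocks of length $b=\lceil h^{-(d+1)}\rceil$, the last possibly shorter. For a given block, let $\mathcal G$ be the $\sigma$-field generated by its $Y_t$'s and by the coefficients $\omega_{j'i}$ with $j'\ne j$.

Call comparison $t$ *close* if

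$$\big|\mu_t-f_j(u_t')+f_j(u_t)\big|\le3L\delta.$$

This condition does not involve $\omega$. Since $|f_j|\le L\delta$, a comparison that is not close has the same response for every admissible $\omega$, and has $\xi_t=0$. Thus, given $\mathcal G$, the vector $\omega$ is a standard Gaussian conditioned on the convex polytope

$$Q=\{\omega:\ \|\omega\|_\infty\le L,\ \ y_t\mu_t(\omega)\ge0\text{ for all close }t\text{ in the block}\}.$$

Let $I(u)$ be the set of indices $i$ with $u\in\operatorname{supp}\psi_{ji}$. We say that comparison $t$ *touches* the indices in $I(u_t)\cup I(u_t')$. Let $\deg$ be the largest number of close comparisons in the block that touch one index.

For $t$ in the block, define the *cluster* $\mathcal C_t$ as follows. Start with $I(u_t)$. Whenever a close comparison $t'\ne t$ of the block touches the current set, add all the indices it touches, and continue until nothing changes. Let $\mathcal B_t$ be the event that

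$$|\mathcal C_t|>3\nu\ell,\quad\text{or}\quad\mathcal C_t\cap I(u_t')\ne\emptyset,\quad\text{or}\quad\|\omega\|_\infty>L-1.$$

This event involves neither $\Delta_t$ nor $\rho_t$.

*Lemma 4.2:* $\mathbb E\deg\lesssim1$ and $\Pr(\mathcal B_t)\lesssim h^{d-1}$.

*Proof:* Condition on the coefficients at the other scales. A comparison is close and touches a specified set of at most $2\nu$ indices with probability at most $\pi_0=Ch^{d-1}L\delta$. We have $b\pi_0=O(L^{-2})\le1/8$.

A given index is touched by $\ell$ close comparisons with probability at most $(b\pi_0)^\ell$. There are $O(n)$ indices, so $\mathbb E\deg\le\ell+O(n^28^{-\ell})\lesssim1$.

Now condition also on $u_t$. If $|\mathcal C_t|>3\nu\ell$, then $\ell$ distinct close comparisons other than $t$ can be placed at the non-root vertices of a rooted plane tree, so that each touches an index touched by its parent. The root stands for $I(u_t)$. There are at most $4^\ell$ trees and $b^\ell$ placements, and each placement succeeds with probability at most $\pi_0^\ell$. So this event has probability at most $2^{-\ell}$.

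The direction $u_t'$ is independent of $\mathcal C_t$. A cluster of size at most $3\nu\ell$ therefore meets $I(u_t')$ with probability $O(\ell h^{d-1})$. Finally, $\Pr(\|\omega\|_\infty>L-1)\le Cn\exp(-(L-1)^2/2)$. This and $2^{-\ell}$ are smaller than any fixed power of $1/n$. ∎

The next lemma says that even a perfect record of the block reveals little about $\xi_t$.

*Lemma 4.3:* For $0\le j\le J$ and $\alpha=1,2$,

$$\mathbb E\big|\mathbb E[\xi_t\mid\mathcal G]\big|^\alpha\lesssim h^{d-1}\|k_j\|_\alpha^\alpha+n^{-10}.$$

*Proof:* Let $\mathcal G'$ be generated by $\mathcal G$ and the line $\omega+\mathbb R\mathbf 1_{\mathcal C_t}$, where $\mathbf 1_{\mathcal C_t}$ is the indicator vector of the cluster. Call the line *good* if $|\mathcal C_t|\le3\nu\ell$, if $\mathcal C_t\cap I(u_t')=\emptyset$, and if some point of the line has sup-norm at most $L-1$ and satisfies $0\le y_t\mu_t\le w$. Goodness is $\mathcal G'$-measurable.

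1. *Along a good line, only one close margin changes.* Adding $v\mathbf 1_{\mathcal C_t}$ to $\omega$ adds $v\delta\sum_{i\in\mathcal C_t}\psi_{ji}$ to $f$. The sum equals one near $u_t$ and zero near $u_t'$. So $\mu_t$ changes by $-v\delta$, while $\kappa_t$ does not change. For any other close comparison in the block, the sum is one at both directions or zero at both, so its margin does not change.

Parametrize the line by $z=y_t\mu_t$. Since $w/\delta\le1$, the whole segment $0\le z\le w$ lies in $Q$.

2. *On a good line, the conditional mean is negligible.* Let $\omega^\circ$ be the point with $z=0$. On $[0,w]$, the conditional density of $z$ is proportional to

$$q(z)=\exp\Big(\pm\frac z\delta\sum_{i\in\mathcal C_t}\omega_i^\circ-\frac{|\mathcal C_t|z^2}{2\delta^2}\Big).$$

For complex $|z|\le2w$, the exponent is $O(1/L)$. Hence $|q|\le2$ on that disc, and $q\ge1/2$ on $[0,w]$. By Cauchy's estimates, $q$ is within $2^{1-\ell}$ of its Taylor polynomial of degree $\ell$ on $[0,w]$. That polynomial integrates to zero against $k_j$, and the normalizing integral of $q$ is at least $w/2$. Therefore

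$$|\mathbb E[\xi_t\mid\mathcal G']|\le|\kappa_t|\,\frac{2^{1-\ell}\|k_j\|_1}{w/2}\lesssim\frac{n^{-10}}{\rho_t}.$$

3. *Other lines contribute little.* If $\xi_t\ne0$ and $\mathcal B_t$ fails, then $\omega$ itself shows that the line is good. By Jensen's inequality and step 2,

$$\mathbb E|\mathbb E[\xi_t\mid\mathcal G]|^\alpha\le\mathbb E|\mathbb E[\xi_t\mid\mathcal G']|^\alpha\lesssim n^{-10}+\mathbb E[|\xi_t|^\alpha\mathbf 1_{\mathcal B_t}].$$

Now apply (6) and Lemma 4.2. ∎

It remains to treat the part of $\xi_t$ that the block does not reveal. This is where the memory bound enters.

*Lemma 4.4:* Let $j<J$ and $0<r\le1$. Put $\zeta_t=(\xi_t-\mathbb E[\xi_t\mid\mathcal G])\mathbf 1\{\rho_t\ge r\}$, where $\mathcal G$ belongs to the block containing $t$. Then

$$\Big|\mathbb E\Big[\phi(S_n)\sum_{t=1}^na_t\zeta_t\Big]\Big|^2\lesssim\frac{nm\,h^{d-3}}{r^2}.$$

*Proof:* For one block, write $a,Y,\zeta$ for the vectors of its $a_t,Y_t,\zeta_t$.

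1. *The state retains little about the signs.* Fix $Y$ and a state $s$. Run the observer through the block from $s$, with uniform signs, and let $S'$ be its final state. In this experiment, put

$$\bar a=\mathbb E[a\mid S'],\qquad V_{s,Y}=\mathbb E[\bar a\bar a^T].$$

Then $\mathbb E\bar a=0$, and $0\preceq V_{s,Y}\preceq I$ by Jensen's inequality. Writing $\mathsf I$ for mutual information, Pinsker's inequality and the independence of the signs give

$$\operatorname{tr}V_{s,Y}\le2\sum_t\mathsf I(a_t;S')\le2\,\mathsf I(a;S')\le2m\log2.$$

2. *The blocks contribute orthogonally.* Given $f$ and $Y_1,\dots,Y_n$, the states at block boundaries form a Markov chain, each step of which is the experiment in step 1. If we condition also on all these states, the mean of a block's sign vector is therefore its $\bar a$. If we condition only on the states up to the start of the block, $\bar a$ has mean zero.

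Thus we may replace $\sum_ta_t\zeta_t$ by $\sum_{\text{blocks}}\langle\bar a,\zeta\rangle$ inside the expectation, and the terms of this sum are orthogonal. With $S$ the state entering a block, the Cauchy–Schwarz inequality gives

$$\Big|\mathbb E\Big[\phi(S_n)\sum_ta_t\zeta_t\Big]\Big|^2\le\sum_{\text{blocks}}\mathbb E[\zeta^TV_{S,Y}\zeta]\le\sum_{\text{blocks}}\mathbb E\max_s\zeta^TV_{s,Y}\zeta.\tag{10}$$

Taking the maximum accounts for whatever $S$ has already learned about the norm.

3. *Given $\mathcal G$, the vector $\zeta$ is sub-Gaussian.* As a function on $Q$, each $\xi_t$ vanishes unless $t$ is close, and it depends only on the at most $2\nu$ coordinates that $t$ touches. For close $t$ we have $|\partial\mu_t/\partial\omega_i|\le\delta$ and $|\kappa_t|+|\partial\kappa_t/\partial\omega_i|\le C/\rho_t$. By (9), $|\partial\xi_t/\partial\omega_i|\lesssim1/(\rho_th^2)$ almost everywhere. So $\omega\mapsto\zeta$ is $\lambda$-Lipschitz on $Q$, for a $\mathcal G$-measurable $\lambda>0$ with

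$$\lambda^2\lesssim\frac{1+\deg}{r^2h^4}.$$

A standard Gaussian conditioned on a convex set of positive measure satisfies $\mathbb E\exp(\Phi-\mathbb E\Phi)\le\exp(\operatorname{Lip}(\Phi)^2/2)$ for every real Lipschitz function $\Phi$ on that set [17]. Since $\mathbb E[\zeta\mid\mathcal G]=0$, we obtain

$$\mathbb E[\exp\langle v,\zeta\rangle\mid\mathcal G]\le\exp(\lambda^2|v|^2/2)\quad\text{for every }v.$$

4. *The maximum in (10) is small.* We linearize the quadratic form as in [18]. Let $V=V_{s,Y}$, and let $X$ be an independent standard Gaussian vector. Given $\mathcal G$,

$$\mathbb E\exp\frac{\zeta^TV\zeta}{4\lambda^2}=\mathbb E\exp\frac{\langle V^{1/2}X,\zeta\rangle}{\sqrt2\,\lambda}\le\mathbb E\exp\frac{X^TVX}4=\det(I-V/2)^{-1/2}.$$

By step 1, this is at most $\exp(\operatorname{tr}V/2)\le2^m$. Summing over the states and applying Jensen's inequality gives

$$\mathbb E\big[\max_s\zeta^TV_{s,Y}\zeta\mid\mathcal G\big]\le4\lambda^2\log(2^m\cdot2^m)\le6m\lambda^2.$$

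By Lemma 4.2, each block contributes $\lesssim m/(r^2h^4)$ to (10). Since $j<J$, we have $nh^{d+1}>1$, so there are at most $2nh^{d+1}$ blocks. ∎

### D. Adding Up the Scales

*Proof of Theorem 4.1:* Put $\Theta=\varepsilon_*^{-1}(m_*/M)^{-\gamma}$. We show that each term of (8) contributes $\lesssim\Theta$ to $|\Gamma(K_\eta)|$.

1. *The coarsest term.* By (6) and (7),

$$|\Gamma(K_{w_0})|\lesssim\sqrt n/h_0=\varepsilon_*^{-1}(m_*/M)^{-1/(d-1)}\le\Theta.$$

2. *The terms with $j<J$.* These occur only if $M=m$, in which case $mh_j^{d-1}=2^{-j(d-1)}\le1$. Write

$$\xi_t=\xi_t\mathbf 1\{\rho_t<r\}+\mathbb E[\xi_t\mid\mathcal G]\,\mathbf 1\{\rho_t\ge r\}+\zeta_t.$$

Bound the first part by (6) and (7), the second by (7) and Lemma 4.3, and the third by Lemma 4.4. Since $\mathbb E[\rho_t^{-2}\mathbf 1\{\rho_t<r\}]=O(r^{2d-2})$, we get

$$\Gamma(k_j)^2\lesssim\frac n{h_j^2}\Big(r^{2d-2}+h_j^{d-1}+\frac{mh_j^{d-1}}{r^2}\Big).$$

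Choosing $r^{2d}=mh_j^{d-1}$ gives

$$|\Gamma(k_j)|\lesssim\frac{\sqrt n}{h_0}\,2^{\,j\left(1-\frac{(d-1)^2}{2d}\right)}.\tag{11}$$

For $d\ge4$ the coefficient of $j$ is negative, so step 1 bounds (11) by $\Theta$. For $d=2,3$, the inequality $2^j\le(m_*/M)^{1/(d-1)}$ bounds it by $\varepsilon_*^{-1}(m_*/M)^{-(d-1)/(2d)}=\Theta$.

3. *The finest term.* For $j=J$ the whole stream is one block. Given $\mathcal G$, the signs and the final state are then independent of $\omega$. By Lemma 4.3 with $\alpha=1$,

$$|\Gamma(k_J)|\le\sum_t\mathbb E|\mathbb E[\xi_t\mid\mathcal G]|\lesssim nh_J^{d-1}\le n^{2/(d+1)}=\varepsilon_*^{-1}m_*^{-1/2}\le\Theta,$$

where the last step uses $\gamma\le1/2$ and $M\ge1$. This bound does not depend on $\eta$.

4. *Conclusion.* There are $O(L)$ terms, so Lemma 4.1 gives $|F(\epsilon)-F(0)|\lesssim\epsilon\Theta$. For a large enough constant in the definition of $\epsilon$, we have $\epsilon\le1/2$ and $|F(\epsilon)-F(0)|\le1/4$. The two error probabilities sum to $F(0)+1-F(\epsilon)\ge3/4$. Undoing the reductions of Section IV-A costs $o(1)$, which leaves at least $1/2$. ∎

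This completes the proof of Theorem 2.1.

## V. APPLES AND ORANGES

The apples in [1] were described by fifteen features. For $d=15$, under the assumptions of Section II-A and up to logarithmic factors, our results read as follows.

| Norm | Memory in bits | Error |
|---|---|---|
| Known | logarithmic | at most $n^{-1}$ |
| Unknown | logarithmic | $n^{-1/2}$ |
| Unknown | $C\log n\le m\le n^{7/8}$ | $n^{-1/2}m^{-1/14}$ |
| Unknown | $n^{7/8}$ or more | $n^{-9/16}$ |

The last three rows are optimal. They are asymptotic statements, and say nothing quantitative about an experiment with nine apples.

The norms that force these rates are not exotic. After rescaling, their restrictions to the sphere converge to that of the Euclidean norm in $C^2$ as $n\to\infty$. A nearly Euclidean sense of similarity is already enough to make the fast rates expensive.

## VI. CONCLUSIONS

We have studied the observer question of [1] for an unknown norm, with noiseless comparisons drawn from a known density. For $d\ge4$, the tradeoff between memory and accuracy is determined up to logarithms. It is attained by learning as good a norm as the memory will hold and then moving the estimate only on mistakes. For every $d\ge2$, the best rate and the memory needed to attain it are determined up to logarithms.

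For $d=2,3$, the tradeoff below the memory threshold remains open. The upper bound in (1) has exponent $1$ and $1/2$, respectively, while the lower bound has $1/4$ and $1/3$. We also leave open the case of an unknown feature density, and whether the exhaustive search in Lemma 3.2 can be replaced by an efficient computation.
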